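\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Haz}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\both}{\rightleftarrows}
\newcommand{\munif}{\mu_{\mathrm{uniform}}}

\title{Spectral Bounds for Mutual Influence in Directed Networks and the
Critical Value for a Giant Strong Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the strongly connected components and the cycles that a contagion
opens in an arbitrary directed network of $n$ nodes. The bounds hold for
independent cascades and for SIR epidemics with independent infectious periods.
They depend only on $n$ and on the spectral radius $\rho$ of the hazard matrix,
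which is not symmetrized. If $\rho\le1$, the critical case included, the strong
component of a random node has expected size at most $3$, and the largest one
has expected size at most $1+\sqrt{2n}$. If $\rho\le1+\varepsilon$, the longest
cycle has expected length $O(n^{1/3}+\varepsilon^2n)$. We then locate the
critical value for a giant strong component in the worst case over networks.
None can arise while $\rho-1$ is below a small multiple of $(\ln n/n)^{1/3}$.
As soon as $\rho-1$ is of larger order than $(\ln n\,\ln\ln n/n)^{1/3}$, there
are networks in which one strong component contains almost every node. The
order $\sqrt n$ is also shown to be optimal.
\end{abstract}

\section{Introduction}

Whether a contagion can sustain itself is usually decided by an eigenvalue. In
epidemiology this is the basic reproduction number, the spectral radius of the
matrix of expected contacts (\cite{DHM}). For the Independent Cascade (IC) model
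of viral marketing (\cite{KKT}), the corresponding object is the \emph{hazard
matrix} $\Haz$ of Lemonnier, Scaman and Vayatis (\cite{LSV14}). The criterion
comes from a branching approximation, and one would like to know what it
guarantees on a given finite network.

For undirected networks, much is known. Below the threshold, a single node
infects $O(\sqrt n)$ nodes in expectation (\cite{DGM,LSV14}), and at the
threshold the bound becomes $O(n^{2/3})$ (\cite{LSV18}). Converse statements
were proved for dense graphs in \cite{BBCR}, and for general graphs by
Christoph, Morawski and Wigderson (\cite{CMW}). The influence bounds of
\cite{LSV14,LSV18} also apply to directed networks, but they then use the radius
$\rho_c$ of the symmetrized matrix $(\Haz+\Haz^\top)/2$. This can be arbitrarily
large when the radius $\rho$ of $\Haz$ is zero. Nor can $\rho_c$ be replaced by
$\rho$, since a node that broadcasts to all the others has linear influence in a
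network with $\rho=0$.

For directed networks, $\rho$ is expected to govern feedback instead, that is,
cycles and strongly connected components. This is known for random models. In
the Erd\H{o}s--R\'enyi digraph, a giant strong component appears at mean degree
one (\cite{Karp,LS}), and the critical components have size of order $n^{1/3}$
(\cite{Coulson,GS}). The threshold extends to inhomogeneous random digraphs
defined by a kernel (\cite{BGJ,CO}), and was derived heuristically for locally
tree-like networks in \cite{ROH}. On a fixed digraph, the closest work is that
of Hamilton and Pryadko (\cite{HP}). They bound strong components in site
percolation when a weighted non-backtracking matrix has radius strictly below
one, under additional assumptions on the digraph. To our knowledge, no bound
valid for all networks was available at $\rho=1$ or above.

This paper gives such bounds, with no assumption on degrees, on eigenvectors or
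on the size of individual hazards. Let $C_1$ be the size of the largest strong
component. The table shows the largest possible value of $\E[C_1]$, over all
networks of $n$ nodes with radius at most $\rho$.

\begin{center}
\begin{tabular}{ll}
\hline
Spectral radius & Worst-case $\E[C_1]$\\
\hline
$0<\rho\le1$ fixed & $\Theta(\sqrt n)$\\
$0\le\rho-1\ll(\ln n/n)^{1/3}$ & $n^{1/2+o(1)}$\\
$\rho-1\gg(\ln n/n)^{1/3}$ & $n^{1-o(1)}$\\
$\rho-1\gg(\ln n\,\ln\ln n/n)^{1/3}$ & $(1-o(1))\,n$\\
\hline
\end{tabular}
\end{center}

This differs from the undirected picture in two ways. Nothing diverges as $\rho$
increases to $1$, and the component of a random node keeps an expected size of
at most $3$. Just above $1$, however, the giant need not start small, and may
contain almost all nodes. Cycles show no such jump. For $\rho\le1+\varepsilon$,
the longest has expected length $O(n^{1/3}+\varepsilon^2n)$ in every network, as
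in the Erd\H{o}s--R\'enyi digraph.

Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:bounds} states the
upper bounds. Their consequences for epidemics and percolation are drawn in
Sec.~\ref{sec:appli}, and three families of networks are examined in
Sec.~\ref{sec:examples}. Sec.~\ref{sec:tight} constructs the networks that give
the lower bounds. The proofs are in the Appendix.

\section{Cascade model and mutual influence}\label{sec:model}

\subsection{Infection dynamics}

Let $\V$ be a set of $n$ nodes, and let $\Haz$ be an $n\times n$ matrix with
finite non-negative entries and zero diagonal. Each node $i$ has an
\emph{infectivity} $I_i\ge0$. The infectivities are independent and have mean
$1$, and their laws are otherwise arbitrary. Given the infectivities, the
numbers $N_{ij}$ of \emph{contacts} from $i$ to $j$ are independent Poisson
variables with means $I_i\Haz_{ij}$. The edge $(i,j)$ is \emph{open} if
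$N_{ij}\ge1$. We call $(I_i,(N_{ij})_j)$ the \emph{row} of $i$. Distinct rows
are independent.

\paragraph{Independent cascades.} If $I_i=1$ for all $i$ and
$\Haz_{ij}=-\ln(1-p_{ij})$, the directed edges are open independently with
probabilities $p_{ij}<1$. This is the IC model, or directed bond percolation.
The edges $(i,j)$ and $(j,i)$ are independent.

\medskip
A \emph{path} is a sequence of distinct nodes joined by directed edges, and may
consist of a single node. We write $u\to w$ if there is an open path from $u$ to
$w$, and $u\both w$ if $u\to w$ and $w\to u$. The classes of $\both$ are the
\emph{strong components}, and $C_1$ is the size of the largest. We denote by
$\Gamma$ the length of the longest open directed cycle without repeated nodes,
with $\Gamma=0$ if there is none.

\paragraph{Definition.} The \emph{mutual influence} of a set $A\subset\V$ is
\[
\mu(A)=\sum_{w\in\V}\Pb(u\both w\text{ for some }u\in A).
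\]
We write $\munif=\frac1n\sum_u\mu(\{u\})$ for the expected size of the strong
component of a uniform node, and $K$ for the matrix $K_{uw}=\Pb(u\both w)$.

\subsection{The hazard matrix and its two radii}

The spectral radius of a matrix $M$ is denoted by $\rho(M)$. Throughout,
\[
\rho=\rho(\Haz),\qquad \rho_c=\rho\Big(\frac{\Haz+\Haz^\top}{2}\Big).
\]
One always has $\rho\le\rho_c$, so an upper bound on $\rho$ is the weaker
assumption.

\paragraph{Remark.} Replacing $\Haz_{ij}$ by $\Haz_{ij}d_j/d_i$, for positive
numbers $d_i$, leaves $\rho$ unchanged but can alter the cascade completely. The
condition $\rho\le1$ therefore allows edges that are almost certainly open, and
long stretches along which the contagion grows exponentially. This is the main
difficulty in what follows.

\section{Upper bounds for mutual influence}\label{sec:bounds}

The three propositions of this section hold for every network of
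Sec.~\ref{sec:model}. The first one covers the sub-critical and critical regimes
together.

\begin{proposition}\label{th:critical}
If $\rho\le1$, the symmetric matrix $K-\Id$ has operator norm at most $2\rho$.
\end{proposition}

\begin{corollary}\label{th:simple}
If $\rho\le1$, then for every set $A$ of $n_0$ nodes,
\[
\mu(A)\le n_0+2\rho\sqrt{n_0(n-n_0)}.
\]
Moreover, $\munif\le1+2\rho$ and $\E[C_1]\le1+\sqrt{2\rho n}$.
\end{corollary}

There is no factor $1/(1-\rho)$ in these bounds. The reason is that a node which
is likely to be contacted once is also fairly likely to be contacted twice.
Second contacts are wasted, and a cascade with $\rho\le1$ can afford only a
bounded amount of suitably weighted waste.

The second proposition concerns cycles, and extends to the super-critical
regime.

\begin{proposition}\label{th:cycles}
There is an absolute constant $c>0$ with the following property. If
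$\varepsilon\ge0$ and $\rho\le1+\varepsilon$, then for every
$\ell\ge4\varepsilon^2n/c^2$,
\[
\Pb(\Gamma\ge\ell)\le4\exp\Big(-c\,\frac{\ell^{3/2}}{\sqrt n}\Big).
\]
In particular, $\E[\Gamma]=O(n^{1/3}+\varepsilon^2n)$, with an absolute implied
constant.
\end{proposition}

No such bound holds for paths, since an acyclic network can have an open path
through all its nodes. The proof uses the fact that growth along one part of a
cycle must be compensated along the rest. The same argument bounds paths that
stay inside a strong component, which lets us carry Corollary~\ref{th:simple}
past the critical point.

\begin{proposition}\label{th:window}
There is an absolute constant $D$ with the following property. If $n\ge2$,
$a\ge0$ and $\rho\le1+a(\ln n/n)^{1/3}$, then
\[
\munif\le13\,n^{Da}\qquad\text{and}\qquad \E[C_1]\le4\,n^{(1+Da)/2}.
\]
\end{proposition}

\section{Application to epidemiology and percolation}\label{sec:appli}

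\subsection{The SIR model with arbitrary infectious periods}

In the Susceptible-Infected-Removed (SIR) model, an infected node $i$ remains
infectious for a time $T_i$, during which it contacts $j$ at rate $\beta_{ij}$.
Assume that the $T_i$ are independent, with finite positive means. The final
outcome is then described by Sec.~\ref{sec:model}, with $I_i=T_i/\E[T_i]$ and
$\Haz_{ij}=\beta_{ij}\E[T_i]$. The open edges form the epidemic percolation
network of Kenah and Robins (\cite{KR}). The radius $R_0=\rho(\Haz)$ is the
reproduction number computed from expected numbers of contacts, repeated
contacts included.

When a giant strong component exists, many different index cases lead to exactly
the same outbreak. Indeed, $u$ and $w$ infect the same final set if and only if
$u\both w$. Corollary~\ref{th:simple} can therefore be read as follows.

\begin{corollary}
Assume $R_0\le1$. Draw two index cases independently and uniformly, and run both
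epidemics with the same infectious periods and contacts. The probability that
their final sets coincide is at most $(1+2R_0)/n$.
\end{corollary}

This is at most three times the probability of drawing the same index case
twice.

\subsection{Directed bond percolation}

We now consider sequences of networks with $n\to\infty$.
Proposition~\ref{th:window} and Markov's inequality give a lower bound on the
critical value that is uniform over all such sequences.

\begin{corollary}\label{th:giant}
If $\rho\le1+\frac1{2D}(\ln n/n)^{1/3}$, then $\E[C_1]\le4n^{3/4}$, and
$C_1/n\to0$ in probability. If $\rho\le1+O((n\ln^2n)^{-1/3})$, then
$\E[C_1]=O(\sqrt n)$.
\end{corollary}

These statements require hazards rather than transmission probabilities. On a
directed cycle with $p_{ij}=1-n^{-2}$, the matrix $\mathcal P=(p_{ij})$ has
radius below $1$, and yet $C_1=n$ with probability tending to $1$. In terms of
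$\mathcal P$ there is a much simpler bound, which degenerates at criticality.

\begin{lemma}\label{th:P}
Consider a random digraph in which the sets of open edges leaving distinct nodes
are independent, and let $p_{ij}$ be the probability that $(i,j)$ is open. If
$\rho(\mathcal P)<1$, then $\E[C_1]\le\sqrt{n/(1-\rho(\mathcal P))}$.
\end{lemma}

This is the directed counterpart of the sub-critical percolation bound of
\cite{LSV14}. It also covers site percolation, by closing all the edges that
leave a removed node.

\section{Application to particular networks}\label{sec:examples}

In this section and the next, all networks are independent cascades.

\subsection{Erd\H{o}s--R\'enyi digraphs}

If $p_{ij}=p$ for all $i\ne j$, then $\rho=-(n-1)\ln(1-p)$. For $p=1/n$ we have
$\rho\le1$, and the scaling limit of \cite{GS} shows that the longest cycle has
length of order $n^{1/3}$. For $p=(1+\varepsilon)/n$, with $\varepsilon>0$ small
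and fixed, there is a cycle of length of order $\varepsilon^2n$ with probability
tending to $1$ (\cite{KS}). Both terms in the bound on $\E[\Gamma]$ are
therefore needed.

\subsection{Digraphs with given expected degrees}

Let $\Haz_{ij}=x_iy_j$ for $i\ne j$, where $x$ and $y$ are non-negative vectors.
Then $\rho\le\sum_ix_iy_i$. Whenever this sum is at most $1$, we obtain
$\munif\le3$ and $\E[\Gamma]=O(n^{1/3})$, with no moment condition on the
weights. In the same situation $\rho_c\ge(\|x\|_2\|y\|_2-1)/2$, which can
diverge when the weights are heavy-tailed.

\subsection{Grids with a drift}

Consider a finite subset of $\mathbb Z^d$, with hazards $h_k^+>0$ and $h_k^->0$
for the two unit steps along the $k$-th axis. Testing $\Haz$ on the positive
vector $z\mapsto\prod_k(h_k^-/h_k^+)^{z_k/2}$ gives
\[
\rho\le2\sum_k\sqrt{h_k^+h_k^-}.
\]
Hence $\munif\le3$ as soon as the right-hand side is at most $1$, however large
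the $h_k^+$ are. In large boxes, by contrast, $\rho_c$ tends to
$\sum_k(h_k^++h_k^-)$.

\section{Tightness of the bounds}\label{sec:tight}

Two explicit families show that the bounds on $C_1$ have the right form.

\paragraph{Gated stars.} A gated star has two hubs $s,t$ and $N$ leaves. There
are edges of hazard $1$ from $t$ to each leaf and from each leaf to $s$. A
single weak edge from $s$ to $t$, the gate, closes all the cycles. It is rarely
open, but when it is, a constant fraction of the leaves belong to one strong
component.

\paragraph{Delayed stars.} In a delayed star, the edges to and from the leaves
are almost certainly open, and the gate is replaced by a long chain of slightly
super-critical layers. The contagion can cross the chain, but takes many
generations to do so. Since $\rho$ measures growth per generation, the star has
very little effect on it.

\begin{proposition}\label{th:lower}
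There exist independent cascades on $n$ nodes with the following properties.
\begin{enumerate}
\item[(i)] For $n\ge4$ and any $\rho\in(0,1]$: the radius is $\rho$ and
$\E[C_1]\ge\rho^3\sqrt n/20$.
\item[(ii)] For fixed $a\ge32$ and $n\to\infty$: the radius is at most
$1+a(\ln n/n)^{1/3}$ and
\[
\Pb(C_1\ge n/2)\ge(1-o(1))\,n^{-8\exp(-a^3/9600)}.
\]
\item[(iii)] For any sequence with $a_n^3/\ln\ln n\to\infty$: the radius is at
most $1+a_n(\ln n/n)^{1/3}$ and $C_1/n\to1$ in probability.
\end{enumerate}
\end{proposition}

The table of the introduction follows from Corollary~\ref{th:simple} and
Propositions~\ref{th:window} and~\ref{th:lower}. In particular,
$(\ln n/n)^{1/3}$ is exactly the scale on which the worst-case exponent of
$\E[C_1]$ moves from $1/2$ to $1$. For a giant that is present with probability
tending to $1$, Corollary~\ref{th:giant} and part~(iii) leave a gap of a factor
$(\ln\ln n)^{1/3}$ in $\rho-1$. These are worst-case statements, and $\rho>1$
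does not force a giant in a given network.

\section{Conclusion}

The spectral radius of a directed network does not bound its influence, but it
does bound mutual influence and the length of cycles. Up to and including
$\rho=1$, the largest strong component has expected size $O(\sqrt n)$, which is
optimal. The smallest radius at which a giant strong component can arise is
$1+n^{-1/3+o(1)}$. We leave open the remaining factor $(\ln\ln n)^{1/3}$, and
whether $\E[C_1]=O(n^{1/3})$ for independent cascades in which all row and
column sums of $\Haz$ are at most $1$.

\newpage
\section*{APPENDIX}
\subsection*{Mathematical arguments}

Inequalities between vectors or matrices are entrywise. We use three standard
facts about a non-negative matrix $M$. The radius $\rho(M)$ is non-decreasing in
the entries of $M$. If $Mf\le\lambda f$ for a positive vector $f$, then
$\rho(M)\le\lambda$. If $\lambda>\rho(M)$, then
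$f=(\lambda\Id-M)^{-1}\mathbf 1$ is positive and satisfies $Mf\le\lambda f$.

The law of the open edges is continuous in $\Haz$. To prove a non-strict
inequality for $\rho\le1$, it therefore suffices to prove it for $\rho<1$, apply
it to $\lambda\Haz$, and let $\lambda\uparrow1$.

\subsection*{Proofs of Proposition~\ref{th:critical},
Corollary~\ref{th:simple} and Lemma~\ref{th:P}}

Symmetrizing by the arithmetic mean can increase a spectral radius, but
symmetrizing by the geometric mean cannot. This is classical
(\cite{Kingman,Schwenk}), and we recall the proof.

\begin{lemma}\label{th:kingman}
If $M$ is non-negative, the matrix $M^\circ$ with entries $\sqrt{M_{ij}M_{ji}}$
satisfies $\rho(M^\circ)\le\rho(M)$.
\end{lemma}

\begin{proof}
For $\lambda>\rho(M)$, choose positive vectors with $Mf\le\lambda f$ and
$M^\top g\le\lambda g$. By the Cauchy--Schwarz inequality,
\[
\sum_jM^\circ_{ij}\sqrt{f_jg_j}\le\sqrt{(Mf)_i\,(M^\top g)_i}
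\le\lambda\sqrt{f_ig_i}.
\]
Hence $\rho(M^\circ)\le\lambda$.
\end{proof}

For $u\ne w$, let $\mathcal F_{uw}=\mathcal F_{wu}$ be the $\sigma$-field
generated by the $I_i$ and the $N_{ij}$ with $i,j\notin\{u,w\}$. Define
\[
\alpha_{uw}=\Pb(u\to w\mid\mathcal F_{uw}),\qquad Q_{uw}=\E[\alpha_{uw}^2],
\qquad Q_{uu}=0.
\]
The next lemma bounds $Q$ by counting wasted contacts.

\begin{lemma}\label{th:waste}
If $f$ is positive and $\Haz f\le\lambda f$ with $\lambda\le1$, then
$Qf\le2\lambda f$.
\end{lemma}

\begin{proof}
Fix $u$. Let $R=\{i:u\to i\}$, and let $Y_w=\sum_{i\in R}N_{iw}$ be the number
of contacts that $w$ receives from $R$. The event $\{i\in R\}$ does not depend
on the row of $i$, so
\[
\sum_wf_w\E[Y_w]=\sum_i\Pb(i\in R)\,(\Haz f)_i
\le\lambda f_u+\sum_{i\ne u}\Pb(i\in R)\,f_i .
\]
For $w\ne u$, we have $w\in R$ if and only if $Y_w\ge1$. Subtracting the last
sum from both sides gives
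\begin{equation}\label{eq:waste}
\sum_{w\ne u}f_w\,\E[(Y_w-1)_+]\le\lambda f_u .
\end{equation}

Now fix $w\ne u$. Let $R'$ be the set of nodes reached from $u$ by open paths
that avoid $w$, and let $Y'=\sum_{i\in R'}N_{iw}$. Then $Y'\le Y_w$, and
$u\to w$ if and only if $Y'\ge1$. Let $\mathcal G$ be generated by all the
infectivities and by the $N_{ij}$ with $j\ne w$. The set $R'$ is
$\mathcal G$-measurable, so given $\mathcal G$ the variable $Y'$ is Poisson,
with some mean $\Lambda$. Put $z=1-e^{-\Lambda}=\Pb(u\to w\mid\mathcal G)$. Then
\[
\E[(Y'-1)_+\mid\mathcal G]=\Lambda-z=-\ln(1-z)-z\ge z^2/2 .
\]
Since $\mathcal F_{uw}\subset\mathcal G$, Jensen's inequality gives
$\E[z^2]\ge Q_{uw}$. Thus $Q_{uw}\le2\,\E[(Y_w-1)_+]$, and \eqref{eq:waste}
concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:critical}]
We may assume $\rho<1$. Lemma~\ref{th:waste} applies to every
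$\lambda\in(\rho,1)$, so $\rho(Q)\le2\rho$.

Let $u\ne w$. A path from $u$ to $w$ uses no edge into $u$ and no edge out of
$w$. Hence $\{u\to w\}$ is determined by $\mathcal F_{uw}$, the row of $u$ and
$(N_{iw})_{i\notin\{u,w\}}$. Likewise, $\{w\to u\}$ is determined by
$\mathcal F_{uw}$, the row of $w$ and $(N_{iu})_{i\notin\{u,w\}}$. As
$\mathcal F_{uw}$ contains the infectivities of all nodes other than $u$ and
$w$, the two events are conditionally independent given $\mathcal F_{uw}$.
Therefore
\[
K_{uw}=\E[\alpha_{uw}\alpha_{wu}]\le\sqrt{Q_{uw}Q_{wu}} .
\]
So $0\le K-\Id\le Q^\circ$, and Lemma~\ref{th:kingman} gives
$\rho(K-\Id)\le2\rho$. For a symmetric matrix, the spectral radius is the
operator norm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{th:simple}]
A union bound gives
$\mu(A)\le n_0+\mathbf 1_A^\top(K-\Id)\mathbf 1_{\V\setminus A}$, and
$\munif=\frac1n\mathbf 1^\top K\mathbf 1$. The first two claims follow. Counting
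ordered pairs of distinct nodes in the largest component, we get
\[
(\E[C_1]-1)^2\le\E[C_1(C_1-1)]\le\mathbf 1^\top(K-\Id)\mathbf 1\le2\rho n .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{th:P}]
The edges of a path leave distinct nodes, so a union bound over paths gives
$\Pb(u\to w)\le G_{uw}$, where $G=\sum_{k\ge0}\mathcal P^k$. Hence
$K_{uw}\le\min(G_{uw},G_{wu})\le G^\circ_{uw}$. By Lemma~\ref{th:kingman},
$\E[C_1^2]\le\mathbf 1^\top K\mathbf 1\le n\rho(G)=n/(1-\rho(\mathcal P))$.
\end{proof}

\subsection*{Proofs of Propositions~\ref{th:cycles} and~\ref{th:window}}

We use two correlation inequalities.

\begin{itemize}
\item \emph{Harris' inequality} (\cite{Harris}). Events that are all decreasing
in a family of independent real variables satisfy
$\Pb(\bigcap_iE_i)\ge\prod_i\Pb(E_i)$. This applies to events that are
decreasing in the set of open edges. Indeed, $(i,j)$ can be declared open when
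$\xi_{ij}\le I_i\Haz_{ij}$, for independent standard exponential variables
$\xi_{ij}$, and this condition is increasing in $I_i$ and in $-\xi_{ij}$.

\item \emph{The van den Berg--Kesten--Reimer inequality} (\cite{BK,Reimer}). On
a finite product probability space, events $E_1,\dots,E_m$ \emph{occur
disjointly} if there are pairwise disjoint sets of coordinates such that the
values on the $i$-th set force $E_i$. This has probability at most
$\prod_i\Pb(E_i)$. We take one coordinate per node, namely the set of open edges
leaving it. An open path is then forced by the coordinates of its nodes other
than the last.
\end{itemize}

In Lemmas~\ref{th:arm} and~\ref{th:segments}, $f$ and $g$ are positive vectors
such that
\begin{equation}\label{eq:weights}
\Haz f\le f,\qquad \Haz^\top g\le g .
\end{equation}
The \emph{$f$-weight} $f(B)$ of a path $B$ is the sum of $f$ over its nodes, and
$g(B)$ is defined in the same way. The first lemma is a network version of the
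fractional linear bounds for branching processes in a varying environment
(\cite{Agresti}). Its use of Harris' inequality together with hazards follows
\cite{LSV14}.

\begin{lemma}\label{th:arm}
Let $u\in\V$ and $M>0$. The probability that some open path starting at $u$ has
$f$-weight at least $M$ is at most $2f_u/M$. The probability that some open path
ending at $u$ has $g$-weight at least $M$ is at most $2g_u/M$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, and \eqref{eq:weights} is
preserved when a node is deleted. For the first claim we may assume $M>f_u$.

For $j\ne u$, let $F_j$ be the event that some open path starting at $j$ and
avoiding $u$ has $f$-weight at least $M-f_u$. By induction, its probability
$y_j$ is at most $2f_j/(M-f_u)$. The event $F_j$ does not depend on the row of
$u$. By Jensen's inequality, $(u,j)$ is open with probability at most
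$1-e^{-\Haz_{uj}}$. Harris' inequality and the convexity of the exponential then
show that the probability that no $j$ has both $(u,j)$ open and $F_j$ is at
least
\[
\prod_{j\ne u}\big(1-y_j+y_je^{-\Haz_{uj}}\big)
\ge\exp\Big(-\sum_{j\ne u}\Haz_{uj}y_j\Big)\ge e^{-s},
\qquad s=\frac{2f_u}{M-f_u}.
\]
Since $1-e^{-s}\le2s/(2+s)=2f_u/M$, the first claim follows.

The second claim is proved in the same way, with the edges $(j,u)$ and with
paths ending at $j$. Such a path uses no edge leaving $j$, so its existence is
independent of the state of $(j,u)$.
\end{proof}

A \emph{$b$-segment} is an open path cut into three consecutive non-empty pieces
$(B^-,B,B^+)$, where $B$ has at least $b$ nodes. Its \emph{slope} is
\[
\ln\frac{f(B^+)}{f(B)}+\ln\frac{g(B^-)}{g(B)} .
\]
Segments of very negative slope may be abundant, since they correspond to
regions where the contagion grows. The next lemma shows that families of
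segments whose average slope is bounded below are rare. Counting the many nodes
that witness one long path is a standard device, used for instance in \cite{NP}.

\begin{lemma}\label{th:segments}
There is an absolute constant $c_0\ge1$ such that, for all integers $b,k\ge1$,
the probability that there are $k$ node-disjoint $b$-segments of total slope at
least $-k$ is at most $(c_0n/b^3)^k/k!$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\ln(1+e^{-x})$. For $w\in\V$ and $x,y\in\mathbb Z$, define the
events
\begin{align*}
E^+(w,x)&=\{\text{an open path starting at $w$ has $f$-weight}
\ge bf_w/(4\psi(x))\},\\
E^-(w,y)&=\{\text{an open path ending at $w$ has $g$-weight}
\ge bg_w/(4\psi(y))\}.
\end{align*}
By Lemma~\ref{th:arm}, their probabilities are at most $8\psi(x)/b$ and
$8\psi(y)/b$.

Consider a $b$-segment, and put $x=\lfloor\ln(f(B^+)/f(B))\rfloor$ and
$y=\lfloor\ln(g(B^-)/g(B))\rfloor$. For $w\in B$, let $S_w$ be the $f$-weight of
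the part of the segment from $w$ to its end. A telescoping sum gives
\[
\sum_{w\in B}\frac{f_w}{S_w}\le\sum_{w\in B}\ln\frac{S_w}{S_w-f_w}
=\ln\Big(1+\frac{f(B)}{f(B^+)}\Big)\le\psi(x).
\]
So at most $b/4$ nodes $w\in B$ have $S_w<bf_w/(4\psi(x))$. The same argument
applies backwards, with $g$ and $y$. Hence, for at least $b/2$ nodes $w\in B$,
the part of the segment starting at $w$ realizes $E^+(w,x)$, and the part ending
at $w$ realizes $E^-(w,y)$. The first part uses the coordinates of $w$ and of
later nodes, and the second uses those of earlier nodes.

Let $Z$ be the sum of $\exp\big(\frac12\sum_{i}(x_i+y_i)\big)$ over all
sequences $(w_i,x_i,y_i)_{i\le k}$ in $\V\times\mathbb Z^2$ for which the $2k$
events $E^+(w_i,x_i)$ and $E^-(w_i,y_i)$ occur disjointly. The series
$\Psi=\sum_{x\in\mathbb Z}\psi(x)e^{x/2}$ converges, because
$\psi(x)\le\min(e^{-x},1+|x|)$. The van den Berg--Kesten--Reimer inequality
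gives
\[
\E[Z]\le(64\,\Psi^2n/b^2)^k .
\]
Suppose that $k$ segments as in the statement exist. Ordering them and choosing
one of the above nodes in each produces at least $k!\,(b/2)^k$ distinct
sequences counted in $Z$. Rounding loses at most $2$ per segment, so each
sequence has $\sum_i(x_i+y_i)\ge-3k$. Thus $Z\ge k!\,(b/2)^ke^{-3k/2}$, and
Markov's inequality proves the lemma with $c_0=128\,e^{3/2}\Psi^2$.
\end{proof}

Let $\Pi$ be the largest number of nodes on an open path contained in a single
strong component. Write $\tau(\ell)=\ell^{3/2}/\sqrt n$.

\begin{lemma}\label{th:tails}
There is an absolute constant $c>0$ such that, if $\rho\le1$, then for all
$\ell>0$,
\[
\Pb(\Gamma\ge\ell)\le2e^{-2c\tau(\ell)},\qquad
\Pb(\Pi\ge\ell)\le5n\,e^{-2c\tau(\ell)} .
\]
\end{lemma}

\begin{proof}
We may assume $\rho<1$, so that vectors satisfying \eqref{eq:weights} exist. Let
$c_1=e\sqrt{10c_0}$ and $c=1/(40c_1)$. We may also assume $\ell\le n$ and
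$\tau(\ell)\ge10c_1$, since both bounds are trivial otherwise. Put
\[
b=\big\lceil c_1\sqrt{n/\ell}\,\big\rceil\le2c_1\sqrt{n/\ell},\qquad
k=\lfloor\ell/(5b)\rfloor .
\]
Then $k\ge1$, $(3k+2)b\le\ell$ and $k\ge\ell/(10b)\ge2c\tau(\ell)$. The event
$E$ of Lemma~\ref{th:segments} satisfies
\[
\Pb(E)\le\Big(\frac{ec_0n}{b^3k}\Big)^k
\le\Big(\frac{10ec_0n}{b^2\ell}\Big)^k\le e^{-k}.
\]

\emph{Cycles.} Cut an open cycle of length at least $\ell$ into $3k$ consecutive
blocks $B_i$, indexed modulo $3k$, each with at least $b$ nodes. The slopes of
the $3k$ segments $(B_{i-1},B_i,B_{i+1})$ add up to $0$. For some residue of $i$
modulo $3$, the corresponding $k$ segments therefore have non-negative total
slope. They are node-disjoint, so $E$ occurs. Hence
$\Pb(\Gamma\ge\ell)\le e^{-k}$.

\emph{Paths.} Let $E'$ be the event that $f_w>e^kf_u$ or $g_w>e^kg_u$ for some
$u\both w$. By Lemma~\ref{th:arm} and a union bound over $u$, we have
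$\Pb(E')\le4ne^{-k}$. Suppose that $\Pi\ge\ell$ and that $E'$ fails. On an open
path inside a strong component, take consecutive blocks $B_0,\dots,B_{3k+1}$ of
exactly $b$ nodes each. The slopes of the segments $(B_{i-1},B_i,B_{i+1})$,
$1\le i\le3k$, add up to
\[
\ln\frac{f(B_{3k+1})}{f(B_1)}+\ln\frac{g(B_0)}{g(B_{3k})}\ge-2k .
\]
Some residue class modulo $3$ has total slope at least $-2k/3$, so $E$ occurs
again. Hence $\Pb(\Pi\ge\ell)\le(4n+1)e^{-k}$.
\end{proof}

To treat $\rho\le1+\varepsilon$, we \emph{thin} the network by keeping each
contact independently with probability $1/(1+\varepsilon)$. The result follows
the model of Sec.~\ref{sec:model} with matrix $\Haz/(1+\varepsilon)$, whose
radius is at most $1$. Given the original network, any set of at most $m$ open
edges remains open with probability at least $e^{-\varepsilon m}$.

\begin{proof}[Proof of Proposition~\ref{th:cycles}]
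Let $c$ be as in Lemma~\ref{th:tails}, and let $\ell_j=2^j\ell$ for $j\ge0$. The
assumption on $\ell$ implies $2\varepsilon\ell_j\le c\tau(\ell_j)$. A cycle with
length in $[\ell_j,2\ell_j)$ survives thinning with probability at least
$e^{-2\varepsilon\ell_j}$. By Lemma~\ref{th:tails}, the probability that such a
cycle exists is at most
\[
e^{2\varepsilon\ell_j}\cdot2e^{-2c\tau(\ell_j)}\le2e^{-c\tau(\ell_j)}
\le2e^{-(j+1)c\tau(\ell)} .
\]
If $e^{-c\tau(\ell)}\le1/2$, the sum over $j$ is at most $4e^{-c\tau(\ell)}$.
Otherwise the claimed bound exceeds $1$. Integrating over $\ell$ gives the bound
on $\E[\Gamma]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{th:window}]
Let $\varepsilon=a(\ln n/n)^{1/3}$ and $D=2(2/c)^{2/3}$. Define $\ell$ by
$c\tau(\ell)=2\ln n$, so that $2\varepsilon\ell=Da\ln n$. Since $\munif\le n$
and $C_1\le n$, we may assume $Da\le1$. Then
$4\varepsilon\ell_j\le c\tau(\ell_j)$ for all $\ell_j=2^j\ell$, $j\ge0$.

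For $u\both w$, let $d(u,w)$ be the larger of the two directed distances between
$u$ and $w$ along open edges. If $d(u,w)<\ell$, the relation $u\both w$ survives
thinning with probability at least $e^{-2\varepsilon\ell}=n^{-Da}$. By
Corollary~\ref{th:simple} applied to the thinned network, the expected number of
such ordered pairs is at most $3n^{1+Da}$.

If some pair has $d(u,w)\in[\ell_j,2\ell_j)$, choose a shortest path in each
direction. Both survive thinning with probability at least
$e^{-4\varepsilon\ell_j}$, and then $\Pi\ge\ell_j$ in the thinned network. By
Lemma~\ref{th:tails}, the probability that some pair $u\both w$ has
$d(u,w)\ge\ell$ is at most
\[
\sum_{j\ge0}5n\,e^{4\varepsilon\ell_j-2c\tau(\ell_j)}
\le5n\sum_{j\ge0}n^{-2(j+1)}\le\frac{10}{n}.
\]
There are $n^2$ ordered pairs, so $\munif\le3n^{Da}+10\le13n^{Da}$. Finally,
$\E[C_1]^2\le\E[C_1^2]\le n\,\munif$.
\end{proof}

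\subsection*{Proof of Proposition~\ref{th:lower}}

In both kinds of star, the nodes are split into classes arranged in a cycle.
Every edge goes from one class to the next, and all the nodes of a class have
the same total outgoing hazard. The spectral radius is then the geometric mean
of these totals over the classes, because this value has a positive eigenvector
that is constant on each class.

\begin{proof}[Proof of (i)]
Let $N=\lfloor\sqrt n\rfloor\ge2$. Take $\lfloor n/(N+2)\rfloor\ge N/3$ disjoint
gated stars with $N$ leaves and gate hazard $\rho^3/N$, and leave the other
nodes isolated. The three totals are $\rho^3/N$, $N$ and $1$, so the radius is
$\rho$.

Some gate is open with probability at least $1-e^{-\rho^3/3}\ge\rho^3/4$. In the
first star whose gate is open, the leaves with both edges open lie in one strong
component. Their conditional expected number is $(1-e^{-1})^2N$. Since
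$N\ge\frac23\sqrt n$, we obtain $\E[C_1]\ge\rho^3\sqrt n/20$.
\end{proof}

For delayed stars, we need to estimate the probability of crossing the chain.

\begin{lemma}\label{th:chain}
Let $0<\eta\le1/2$, and let $W_0,\dots,W_L$ be disjoint sets of $m$ nodes, where
$\kappa=\eta^2m\ge160$. Give hazard $(1+\eta)/m$ to every edge from $W_j$ to
$W_{j+1}$. In the IC model, the probability of an open path from $W_0$ to $W_L$
is at least
\[
(1-e^{-\eta m/2})\exp\big(-2\eta Le^{-\kappa/48}\big).
\]
\end{lemma}

\begin{proof}
Let $X_j$ be the number of nodes of $W_j$ reached from $W_0$, so that $X_0=m$.
Given $X_j=x$, the variable $X_{j+1}$ is binomial with parameters $m$ and
$p=1-e^{-(1+\eta)x/m}$. From $1-e^{-s}\ge s/(1+s)$ we get
$mp\ge(1+\eta)x/(1+2x/m)$.

Let $\theta=\eta/2$. Since $1-e^{-\theta}\ge\theta(1-\eta/4)$ and
$(1+\eta)(1-\eta/4)\ge1+\eta/2$,
\[
\E[e^{-\theta X_{j+1}}\mid X_j=x]\le e^{-mp(1-e^{-\theta})}\le e^{-\theta x'},
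\qquad x'=\frac{(1+\eta/2)\,x}{1+2x/m}.
\]
Put $\varphi(x)=1-e^{-\theta x}$. We claim that
\begin{equation}\label{eq:drift}
\E[\varphi(X_{j+1})\mid X_j=x]\ge(1-\eta e^{-\kappa/48})\,\varphi(x).
\end{equation}
If $x\le\eta m/4$, then $x'\ge x$ and \eqref{eq:drift} is clear. Otherwise
$s=\theta x>\kappa/8$, so $\varphi(x)\ge1/2$. Using $x-x'\le2x^2/m$, $x'\ge x/3$
and $s^2e^{-s/6}\le20$, we find
\[
e^{-\theta x'}-e^{-\theta x}\le\theta(x-x')e^{-\theta x'}
\le\frac{4\eta}{\kappa}s^2e^{-s/3}\le\frac{80\eta}{\kappa}e^{-\kappa/48}
\le\eta e^{-\kappa/48}\varphi(x).
\]
This proves \eqref{eq:drift}. To conclude, iterate it, and use
$\Pb(X_L>0)\ge\E[\varphi(X_L)]$ together with $1-v\ge e^{-2v}$ for
$0\le v\le1/2$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
In case (ii), put $\kappa_0=a^3/200$. In case (iii), put $a=\min(a_n,\ln n)$ and
$\kappa_0=96\ln\ln n$. In both cases $\kappa_0\ge160$ for large $n$. Let
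\[
\eta=\frac a3\Big(\frac{\ln n}{n}\Big)^{1/3},\qquad
L=\Big\lceil\frac{3\ln n}{\eta}\Big\rceil,\qquad
m=\Big\lceil\frac{\kappa_0}{\eta^2}\Big\rceil .
\]
Then $\eta\to0$, and the chain of Lemma~\ref{th:chain} has
$(L+1)m=(81+o(1))\,\kappa_0n/a^3$ nodes. Add two hubs $s,t$, and let $U$ be the
set of remaining nodes. For large $n$ we have $|U|\ge n/2$ in case (ii), and
$|U|=(1-o(1))n$ in case (iii). Give hazard $h=2\ln n$ to all the edges from $s$
to $W_0$, from $W_L$ to $t$, from $t$ to $U$ and from $U$ to $s$.

There are $L+4$ classes. For large $n$,
\[
\rho^{L+4}=m\,|U|\,h^4(1+\eta)^L\le n^3(1+\eta)^L\le e^{2\eta L},
\]
so $\rho\le e^{2\eta}\le1+3\eta=1+a(\ln n/n)^{1/3}$.

There are at most $2n$ edges of hazard $h$. They are all open with probability
at least $1-2/n$, independently of the chain. If they are open and the chain is
crossed, then $U$ lies in one strong component. Since $\eta m\to\infty$ and
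$\eta L\le4\ln n$, Lemma~\ref{th:chain} gives
\[
\Pb(C_1\ge|U|)\ge(1-o(1))\exp\big(-8e^{-\kappa_0/48}\ln n\big).
\]
In case (ii) this is the claimed bound. In case (iii) the exponential equals
$\exp(-8/\ln n)$, which tends to $1$.
\end{proof}

\end{document}
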